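\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\MV}{\mathcal{M}_{LTV}^{T,B}}
\newcommand{\MI}{\mathcal{M}_{LTI}^{B}}
\newcommand{\GTB}{\mathcal{G}^{T,B}}
\newcommand{\STB}{\mathcal{S}^{T,B}}

\title{A Short Proof of the Necessity and Sufficiency of FIR
O'Shea-Zames-Falb Multipliers under Banded Periodic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns a scalar, causal, bounded, linear time-invariant plant in
discrete time, in feedback with an uncertainty described by banded periodic
doubly hyperdominant multipliers. Su, Seiler, Carrasco and Khong showed that a
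suitable finite impulse response (FIR) O'Shea-Zames-Falb multiplier is
sufficient for uniform robust stability of the well-posed loops, and necessary
for a uniform gain bound over the associated relation. We give a short proof of
both statements from Parseval's identity, a Neumann series and one separating
hyperplane in finite dimensions. It needs no decomposition into permutations,
no S-procedure, no homotopy and no factorisation of the multiplier. The proof
covers the original multipliers with zero excess, for which the statement is
degenerate, and also multipliers with nonnegative excess, for which it is not.
\end{abstract}

\section{Introduction}

The O'Shea-Zames-Falb (OZF) multipliers~\cite{OShea,ZF} certify the stability
of a linear time-invariant (LTI) plant in feedback with a monotone
nonlinearity. In discrete time they are the Toeplitz members of the class of
doubly hyperdominant matrices, which Willems and Brockett~\cite{WB} used as
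linear time-varying (LTV) multipliers. Carrasco conjectured that the resulting
test is also necessary. Kharitenko and Scherer~\cite{KS24} proved necessity for
finite-dimensional plants when the loop is lifted to arbitrarily many channels,
and Kharitenko~\cite{K26} recently gave a counterexample to the conjecture
itself.

Necessity can also be obtained by enlarging the uncertainty, as Khong and
Su~\cite{KhS} did in continuous time. In discrete time, Su, Seiler, Carrasco
and Khong~\cite{SSCK} retain only the constraints given by multipliers of
period $T$ and bandwidth $B$. Their main theorem~\cite[Theorem~5]{SSCK} states
that a suitable LTI multiplier of bandwidth $B$ is sufficient for uniform
robust stability over the causal bounded operators meeting these constraints,
given well-posedness. It also states that such a multiplier is necessary for a
uniform gain bound over the pairs of signals meeting them.\footnote{All
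numbering and all comments on \cite{SSCK} refer to the arXiv version of
December 2021.} Their sufficiency proof invokes a homotopy theorem for integral
quadratic constraints~\cite{Khong} and a separate uniformity argument
from~\cite{KhS}. Their necessity proof decomposes periodic multipliers into
permutations, develops a periodic lossless S-procedure, checks its regularity
condition by a strict rearrangement inequality, and averages the resulting LTV
multiplier.

This note replaces each of the two arguments by one construction. For
sufficiency, we continue the truncated loop signals so that the multiplier and
its adjoint produce no output after the truncation time. The gain bound is then
a single chain of inequalities. For necessity, we attach an explicit pair of
signals to each spectral density and repeat the pair once in each residue class
modulo $T$. The periodic constraints collapse to at most $2B+1$ scalar
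inequalities that are linear in the density, and a separating hyperplane gives
the coefficients of the LTI multiplier.

Several ingredients come from earlier work. Our continuations are those that
the factorisation in~\cite{ZF} would produce, although we obtain them without
it. Choosing the future of a truncated signal is also the idea behind the
minimax arguments in~\cite{Meg,Seiler}. Nonnegative frequency weights are the
usual dual variables for OZF multipliers~\cite{JL,ZCH}. The closest necessity
argument is that of~\cite{KS24}, where a signal is formed from the square root
of such a weight and its cyclic shifts are combined by means of additional
channels. We place the shifts far apart in one channel, a device taken from
Megretski and Treil~\cite{MT}. Sums of shifted multipliers appear
in~\cite[Lemma~8]{SSCK}; see also~\cite{KS23}. None of the results of these
papers is used in our proofs.

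Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:problem} sets
out the conditions to be compared. Section~\ref{sec:main} proves sufficiency
and necessity, and then deduces the corresponding statements for LTV
multipliers.

\section{Notation and Preliminaries}\label{sec:pre}

We write $\ell_2$ for the real square-summable sequences indexed by $\Z$, with
inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The real
sequences that vanish at negative times form $\ell_{2e}^{0+}$, and
$\ell_2^{0+}:=\ell_2\cap\ell_{2e}^{0+}$. The truncation $P_\tau$ replaces all
entries after time $\tau$ by zero, and the shift is $(S_\tau u)_k:=u_{k-\tau}$.
A map $H$ on $\ell_{2e}^{0+}$ is causal if $P_\tau HP_\tau=P_\tau H$ for all
$\tau\ge0$, and bounded if $\|Hu\|\le C\|u\|$ on $\ell_2^{0+}$ for some $C$.

A bounded linear operator $M$ on $\ell_2$ is identified with its matrix
$(m_{ij})$. Its adjoint is $M^*$ and its induced norm is $\|M\|$. It is
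$T$-periodic if $S_{-T}MS_T=M$, LTI if it is $1$-periodic, and $B$-banded if
$m_{ij}=0$ whenever $|i-j|>B$.

Put $\hat u(\omega):=\sum_k u_ke^{-j\omega k}$, and abbreviate
$\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$ to $\int f$. Parseval's
identity reads $\langle u,w\rangle=\int\RE\{\hat u\,\overline{\hat w}\}$. Every
real, even, square-integrable function is the transform of a signal in
$\ell_2$. By a \emph{density} we mean an even measurable function $p\ge0$ with
$\int p=1$.

A bounded LTI operator $G$ multiplies $\hat u$ by a transfer function
$\hat G(e^{j\omega})$. This function is conjugate symmetric in $\omega$ and
satisfies $|\hat G|\le\|G\|$ almost everywhere (a.e.). If $G$ is given on
one-sided signals, the same multiplication extends it to $\ell_2$.

\section{Problem Formulation}\label{sec:problem}

Throughout, $G$ is a single-input single-output, causal, bounded LTI system on
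$\ell_{2e}^{0+}$, and $T,B$ are positive integers. The plant need not be
rational, and the restriction $T\ge2B+1$ of~\cite{SSCK} is not needed. For a
causal map $\phi$ on $\ell_{2e}^{0+}$, the Lurye system is
\begin{equation}\label{eq:loop}
  v=Gw+e,\qquad w=\phi v .
\end{equation}

\begin{definition}
The system \eqref{eq:loop} is \emph{well-posed} if each $e\in\ell_{2e}^{0+}$
admits a solution $v,w\in\ell_{2e}^{0+}$ depending causally on $e$. It is
\emph{uniformly robustly stable} over a set of maps $\phi$ if it is well-posed
for each of them and $\|P_\tau w\|\le\gamma\|P_\tau e\|$, with $\gamma$
independent of $\phi$, $e$ and $\tau\ge0$.
\end{definition}

\begin{definition}
The class $\MV$ consists of the $T$-periodic, $B$-banded matrices with
nonpositive off-diagonal entries whose row sums and column sums are
\begin{itemize}
\item[(Z)] all zero (zero excess), or
\item[(N)] all nonnegative (nonnegative excess).
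\end{itemize}
One of these two conventions is fixed throughout. The LTI members of $\MV$ form
the class $\MI$.
\end{definition}

Convention (Z) is that of~\cite{SSCK}, while (N) gives the usual FIR OZF
multipliers. Every result below holds under either convention, with the same
proof. Remark~\ref{rem:excess} explains why we treat both.

Let $D_0:=I$ and $D_k:=I-S_k$ for $k\ne0$. Let $K:=\{-B,\dots,B\}$ under (N),
and $K:=\{-B,\dots,B\}\setminus\{0\}$ under (Z). The identity
$\sum_k m_kS_k=(\sum_k m_k)D_0-\sum_{k\ne0}m_kD_k$ shows that
\begin{equation}\label{eq:cone}
  \MI=\Big\{\sum_{k\in K}\alpha_kD_k:\ \alpha_k\ge0\Big\}.
\end{equation}

The multipliers define the relation
\[
  \GTB:=\{(v,w)\in\ell_2^{0+}\times\ell_2^{0+}:\
  \langle Mv,w\rangle\ge0\ \text{ for all } M\in\MV\}.
\]
Let $\STB$ be the set of causal bounded maps $\phi$ such that
$(v,\phi v)\in\GTB$ for all $v\in\ell_2^{0+}$. We compare the gain bound
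\begin{equation}\label{eq:gain}
  \|w\|\le\gamma\|e\|\quad
  \text{for all }(v,w)\in\GTB\text{ with }e:=v-Gw\ne0
\end{equation}
with the existence of $M\in\MI$ and $\epsilon>0$ such that
\begin{equation}\label{eq:fdi}
  \RE\{\hat M(e^{j\omega})\hat G(e^{j\omega})\}\le-\epsilon
  \quad\text{for a.e. }\omega .
\end{equation}

\begin{remark}\label{rem:compare}
This formulation loses nothing relative to~\cite{SSCK}. The relation there is
the closure of the set of pairs with $\langle(I-P)v,w\rangle\ge0$ for all
$T$-periodic, $B$-banded permutation matrices $P$. It contains $\GTB$ because
$I-P\in\MV$, so the gain bound assumed there implies \eqref{eq:gain}. The
nonlinearities considered there, acting on one-sided signals, belong to $\STB$
by definition. Finally, \eqref{eq:fdi} is written there as a strict inequality
at every frequency. The two forms agree when $\hat G$ is continuous. In general
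$\hat G$ is only defined a.e., and the proof of \cite[Theorem~5]{SSCK} uses the
strict inequality in the uniform sense of \eqref{eq:fdi}.
\end{remark}

\section{Main Results}\label{sec:main}

By Remark~\ref{rem:compare}, Theorems~\ref{th:suf} and~\ref{th:nec} below
contain parts (i) and (ii) of \cite[Theorem~5]{SSCK}, respectively. Each is
preceded by one lemma.

\subsection{Sufficiency of LTI Multipliers}

The first lemma continues a truncated signal so that its image under the
multiplier vanishes in the future.

\begin{lemma}\label{le:extend}
Let $M=m(I-H)$, where $m>0$ and $H$ is a linear operator on $\ell_2$ with
$\|H\|<1$. For every $u\in\ell_{2e}^{0+}$ and $\tau\ge0$ there is
$x\in\ell_2^{0+}$ such that $P_\tau x=P_\tau u$ and $Mx$ vanishes after
time~$\tau$.
\end{lemma}

\begin{proof}
Put $Q:=I-P_\tau$. Since $\|QH\|<1$, the Neumann series gives $x\in\ell_2$ with
$x-QHx=P_\tau u$. Applying $P_\tau$ gives $P_\tau x=P_\tau u$, so
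$x\in\ell_2^{0+}$. Applying $Q$ gives $QMx=0$.
\end{proof}

\begin{theorem}\label{th:suf}
Let $M\in\MI$ and $\epsilon>0$ satisfy \eqref{eq:fdi}. For every $\phi\in\STB$,
all $v,w,e\in\ell_{2e}^{0+}$ satisfying \eqref{eq:loop}, and all $\tau\ge0$,
\[
  \|P_\tau w\|\le\frac{\|M\|}{\epsilon}\,\|P_\tau e\| .
\]
Hence \eqref{eq:loop} is uniformly robustly stable over any subset of $\STB$ on
which it is well-posed.
\end{theorem}

\begin{proof}
By \eqref{eq:fdi}, $|\hat M|\,\|G\|\ge\epsilon$ a.e., and hence everywhere
because $\hat M$ is continuous. The row sum $\hat M(1)\ge0$ is therefore
positive. Writing $M=mI-\sum_{k\ne0}\alpha_kS_k$ with $\alpha_k\ge0$, this says
that $m>\sum_{k\ne0}\alpha_k$. Thus Lemma~\ref{le:extend} applies to both $M$
and $M^*$.

Choose $x,y\in\ell_2^{0+}$ with $P_\tau x=P_\tau v$ and $P_\tau y=P_\tau w$
such that $Mx$ and $M^*y$ vanish after time $\tau$. By causality and
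\eqref{eq:loop}, $\phi x$ agrees with $y$ up to time $\tau$, and $x$ agrees
with $Gy+P_\tau e$ up to time $\tau$. Therefore
\begin{align*}
  0\le\langle Mx,\phi x\rangle=\langle Mx,y\rangle=\langle x,M^*y\rangle
  &=\langle Gy+P_\tau e,\,M^*y\rangle\\
  &\le-\epsilon\|y\|^2+\|M\|\,\|P_\tau e\|\,\|y\|,
\end{align*}
where the last step uses \eqref{eq:fdi} and Parseval's identity. The estimate
follows because $\|P_\tau w\|\le\|y\|$.
\end{proof}

\subsection{Necessity of LTI Multipliers}

The second lemma shows that, to violate the gain bound, it is enough to satisfy
the time-invariant constraints strictly.

\begin{lemma}\label{le:repeat}
Let $v,w\in\ell_2$ and $e:=v-Gw$. If $0<\gamma\|e\|<\|w\|$ and
$\langle D_kv,w\rangle>0$ for all $k\in K$, then \eqref{eq:gain} fails for this
$\gamma$.
\end{lemma}

\begin{proof}
The hypotheses are finitely many strict inequalities between continuous,
shift-invariant functions of $(v,w)$. After truncating and shifting, we may
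thus assume that $v$ and $w$ are supported in $\{0,\dots,N\}$. Take $L>N+B$
with $L\equiv1\pmod T$, and set
\[
  R:=S_0+S_L+\dots+S_{(T-1)L}.
\]
Let $M\in\MV$. As $M$ is $B$-banded, $MS_{sL}v$ and $S_{tL}w$ have disjoint
supports for $s\ne t$. As $M$ is $T$-periodic, $S_{-tL}MS_{tL}=S_{-t}MS_t$.
Hence
\[
  \langle MRv,Rw\rangle=\langle\bar Mv,w\rangle,
  \qquad \bar M:=\sum_{t=0}^{T-1}S_{-t}MS_t .
\]
Each summand lies in $\MV$ and $S_{-1}\bar MS_1=\bar M$, so $\bar M\in\MI$. By
\eqref{eq:cone}, $\langle\bar Mv,w\rangle\ge0$. This proves that
$(Rv,Rw)\in\GTB$.

Since $G$ is LTI, $Rv-GRw=Re$. For each $u\in\ell_2$ we have
$\langle S_nu,u\rangle\to0$ as $|n|\to\infty$, so $\|Ru\|^2\to T\|u\|^2$ as
$L\to\infty$. Thus $0<\gamma\|Re\|<\|Rw\|$ for large $L$.
\end{proof}

\begin{theorem}\label{th:nec}
Suppose that \eqref{eq:gain} holds for some $\gamma>0$. Put $c:=1+2\|G\|$ and
$\epsilon:=(c\gamma)^{-2}$. Then \eqref{eq:fdi} holds for some convex
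combination $M\in\MI$ of the operators $D_k$, $k\in K$.
\end{theorem}

\begin{proof}
The functions $F_k:=\RE\{\hat D_k\hat G\}$ are even in $\omega$ and satisfy
$|F_k|\le2\|G\|$ a.e. Given a density $p$, define $w,e,v\in\ell_2$ by
\[
  \hat w:=\sqrt{1+p/\epsilon},\qquad \hat e:=c/\hat w,\qquad v:=Gw+e .
\]
Since $0<\hat e\le c$ and $\|w\|^2=1+1/\epsilon$, we have
$0<\gamma\|e\|\le\gamma c=\epsilon^{-1/2}<\|w\|$. Since $\hat e\hat w=c$ and
$\int\hat D_k=1$, Parseval's identity gives
\[
  \langle D_kv,w\rangle=\int F_k\,(1+p/\epsilon)+c
  \ \ge\ 1+\frac1\epsilon\int F_k\,p .
\]
By Lemma~\ref{le:repeat}, these numbers are not all positive. So for every
density $p$ there is $k\in K$ with $\int F_k\,p\le-\epsilon$.

The vectors $(\int F_k\,p)_{k\in K}$ depend linearly on $p$. They therefore
form a convex subset of $\R^K$, which we have just shown to be disjoint from
the open convex set $(-\epsilon,\infty)^K$. A separating hyperplane gives a
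nonzero $\alpha\in\R^K$ with
\[
  \sum_{k\in K}\alpha_k\int F_k\,p\ \le\ \sum_{k\in K}\alpha_kz_k
  \quad\text{for all densities $p$ and all }z\in(-\epsilon,\infty)^K .
\]
Letting $z_k\to\infty$ shows that $\alpha_k\ge0$, so we may normalise to
$\sum_k\alpha_k=1$. Put $M:=\sum_k\alpha_kD_k$. Letting every $z_k$ decrease to
$-\epsilon$ gives $\int\RE\{\hat M\hat G\}\,p\le-\epsilon$ for every density
$p$. If the symmetric set on which $\RE\{\hat M\hat G\}>-\epsilon$ had positive
measure, its normalised indicator would be a density violating this inequality.
Hence \eqref{eq:fdi} holds.
\end{proof}

\subsection{Consequences for LTV Multipliers}

In~\cite{SSCK}, the statements about periodic multipliers (Theorems~3 and~4
there) are steps towards the main theorem. Here they follow from
Theorem~\ref{th:suf} and the next corollary.

\begin{corollary}\label{cor}
For $G$, $T$ and $B$ as in Section~\ref{sec:problem}, the following are
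equivalent.
\begin{itemize}
\item[(a)] The bound \eqref{eq:gain} holds for some $\gamma>0$.
\item[(b)] The inequality \eqref{eq:fdi} holds for some $M\in\MI$ and
$\epsilon>0$.
\item[(c)] Some $M\in\MV$ and $\epsilon>0$ satisfy
$\langle MGw,w\rangle\le-\epsilon\|w\|^2$ for all $w\in\ell_2^{0+}$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{th:nec} gives (a)$\Rightarrow$(b), and Parseval's identity gives
(b)$\Rightarrow$(c). Under (c), each $(v,w)\in\GTB$ with $e:=v-Gw$ satisfies
\[
  0\le\langle Mv,w\rangle\le-\epsilon\|w\|^2+\|M\|\,\|e\|\,\|w\|,
\]
which gives (a).
\end{proof}

\begin{remark}\label{rem:excess}
Under (Z), every $M\in\MI$ has $\hat M(1)=0$, whereas the proof of
Theorem~\ref{th:suf} shows that \eqref{eq:fdi} forces $\hat M(1)>0$. Conditions
(a)--(c) then fail for every plant. Read literally, \cite[Theorem~5]{SSCK} is
therefore true but degenerate. Under (N) the conditions do depend on the plant.
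For example, (b) holds for $G=-I$ with $M=I$, and it fails for $G=I$ because
$\RE\hat M\ge0$. The proofs above do not rely on the degeneracy.
\end{remark}

\section{Conclusion}

For scalar, causal, bounded LTI plants, we have proved by elementary means that
a suitable FIR OZF multiplier of bandwidth $B$ is sufficient for uniform robust
stability over $\STB$, given well-posedness, and necessary for a uniform gain
bound over $\GTB$. The proofs apply to all $T$ and $B$ and to both zero and
nonnegative excess, and they give explicit constants that do not depend on $T$.

As in~\cite{SSCK}, necessity concerns the relation $\GTB$. It is not a converse
for memoryless monotone nonlinearities, where the OZF test is
conservative~\cite{K26}. The extension of the LTV statements to periodic
plants, mentioned in \cite[Remark~1]{SSCK}, is not treated here.

\end{document}
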